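# Representation and closure results for Γ-limits of supremal functionals of gradients and $\mathcal A$-free fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the weak* Γ-limits of nonnegative, equi-coercive supremal functionals $F_n(v)=\operatorname{ess\,sup}_x f_n(x,v(x))$. Here $v$ is a gradient, of any order, of a vector valued map on a bounded Lipschitz domain, or a periodic $\mathcal A$-free field with $\mathcal A$ of constant rank. If the $f_n(x,\cdot)$ are level convex and satisfy an interior point condition, the limit is a supremal functional with respect to a measure which may have a singular part, and a duality formula gives its supremand. For level convex, equi-Lipschitz, linearly coercive supremands this describes the Γ-closure exactly.

Neither of the two conditions can be removed. For first gradients of maps from $\Omega\subset\mathbb R^d$ to $\mathbb R^N$, with $d,N\ge2$, every nonnegative, lower semicontinuous, coercive functional is a Γ-limit of equi-coercive supremal functionals. The supremands can be taken level convex if the functional is level convex. Alternatively, they can be taken equi-Lipschitz if it is Lipschitz and linearly coercive.

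## 1 Introduction

In models of dielectric breakdown or plastic yield, failure is decided by the largest value of a field, and the natural energies have the form

$$F_n(v)=\operatorname*{ess\,sup}_{x\in\Omega}f_n(x,v(x)).\tag{1.1}$$

The field usually satisfies a differential constraint: it is a gradient, a strain, or a divergence free stress. This paper describes the weak* Γ-limits of (1.1) under such constraints.

For unconstrained fields the problem was solved by Prinari [17] and by Briani and Prinari [9]. The limit of an equi-coercive sequence is supremal. By Theorem 3.12 of [9], its supremand is found by taking the conjugates $f_n^c$ in the sense of Volle [20], passing to their weak* limit, which is assumed to exist, and conjugating back. This covers $v=u'$ in one variable. The case $v=Du$, with $u:\Omega\subset\mathbb R^d\to\mathbb R^N$, is left open in [9].

The closest later result is due to Garroni, Ponsiglione and Prinari [14]. For scalar $u$ and positively 1-homogeneous supremands, they showed that the Γ-closure consists of the difference quotients associated with geodesic distances, and that these need not be supremal. Distances are also the tool of the scalar relaxation results in [15]. They rest on the lattice structure of scalar functions, which vector valued maps lack. Periodic homogenization is treated in [8] and, in the vectorial case under assumptions on the sublevel sets, in [12]. A stability theorem for a variant of Γ-convergence is proved in [3]. The relaxation of level convex vectorial supremands independent of $x$ is computed in [18], and lower semicontinuity under differential constraints is studied in [1].

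Our main theorem (Theorem 3.1) extends the formula of [9] to gradients of any order, in all dimensions $d$ and $N$, and to periodic fields satisfying a constant rank constraint. In the constrained case we require level convexity and an interior point condition, which follows from equi-continuity in $v$. Only measurability is required in $x$. The limit is

$$F(v)=\mu\text{-}\operatorname*{ess\,sup}_{x\in\overline\Omega}\,g^\gamma(x,v_\mu(x)).\tag{1.2}$$

Here $\mu$ is a finite measure built from the sequence, $v_\mu$ is a trace of $v$ on $\mu$, and $g$ is an explicit limit of the conjugates of $F_n$. Theorem 3.3 is the converse for level convex, Lipschitz, linearly coercive supremands, with no loss in the constants.

We then determine what happens without these hypotheses, for $v=Du$ and $d,N\ge2$. Under equi-coercivity alone, the Γ-closure consists of *all* nonnegative, lower semicontinuous, coercive functionals of $Du$. Level convex supremands produce exactly the level convex ones (Theorem 4.1). Equi-Lipschitz, linearly coercive supremands produce exactly the Lipschitz, linearly coercive ones, up to the values of the constants and the trivial limit $+\infty$ (Theorem 4.2). We do not address the relaxation of a single non level convex functional.

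Several ideas come from other contexts. The trace $v_\mu$ is modelled on the tangential gradients of [6], [7]. Measures appear as multipliers for gradient constraints in [5]. Lemma 2.5 is a relative of the div-curl lemma and of the pairing of [2], and Lemma 2.1(i) resembles the definition of a rich subspace of $C(K)$ (see [21]). The model for Section 4 is the theorem of Camar-Eddine and Seppecher [10] on the closure of elasticity functionals, where thin structures also create nonlocal effects. Lemma 4.6 uses the rigidity of incompatible wells, in the spirit of [4].

Section 2 contains the duality tools, Section 3 the representation and its converse, and Section 4 the closure theorems. The counterexamples of Section 5 show that the hypotheses and the singular part of $\mu$ are needed.

## 2 Duality: traces and multipliers

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^\infty$ norm, and $\mathcal L$ for the Lebesgue measure on $\Omega$. We set $X=\overline\Omega$. The space $V\subset L^\infty(\Omega;\mathbb R^m)$ of admissible fields is one of the following.

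**(Va)** $\Omega\subset\mathbb R^d$ is bounded and open, and $V=L^\infty(\Omega;\mathbb R^m)$.

**(Vb)** $\Omega\subset\mathbb R^d$ is a bounded connected open set with Lipschitz boundary, $k\ge1$, and $V=\{D^ku:u\in W^{k,\infty}(\Omega;\mathbb R^N)\}$. Here $\mathbb R^m$ is the space of symmetric $k$-linear maps from $\mathbb R^d$ to $\mathbb R^N$.

**(Vc)** $\Omega=X$ is the torus $\mathbb R^d/\mathbb Z^d$ and $V=\{v\in L^\infty:\mathcal Av=0\}$. Here $\mathcal A$ is a homogeneous differential operator of order $l\geq 1$ with constant coefficients, whose symbol has constant rank on $\mathbb R^d\setminus\{0\}$.

In each case $V$ is weakly* closed and contains the constants. Let $V_0=V\cap C(X;\mathbb R^m)$, and let $V^\perp\subset L^1$ be the annihilator of $V$. We fix a metric $\varrho$ on $V$ which induces the weak* topology on bounded sets. We will often use that, by Mazur's lemma, a constraint "$z(x)\in K(x)$ a.e." with $K(x)$ closed and convex passes to weak* limits of sequences.

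The next lemma contains all the information we need on the constraint.

**Lemma 2.1**

(i) *If $\phi$ is smooth and $v_j\rightharpoonup^*0$ in $V$, there are continuous $r_j$, tending to $0$ uniformly, such that $\phi v_j+r_j\in V$.*

(ii) *Every $v\in V$ is the weak\* limit of a sequence $v_j\in V_0$ with $\|v_j\|\le\|v\|$ and with the following property. If $q\in\mathbb R^m$, $h\in C(X)$ and $q\cdot v\le h$ a.e., then $\limsup_j\max_X(q\cdot v_j-h)\le0$.*

**Proof.** (i) In case (Va) take $r_j=0$.

In case (Vb), subtracting polynomials, we can write $v_j=D^ku_j$ with $u_j\to0$ in $C^{k-1}(X)$. Take $r_j=D^k(\phi u_j)-\phi v_j$.

In case (Vc) we use the classical projection on $\mathcal A$-free fields (see [16], [13]). The Moore–Penrose inverse of the symbol is smooth and homogeneous of degree $-l$ away from the origin. By Mikhlin's theorem it defines a bounded operator $\mathcal A^\dagger:W^{1-l,s}\to W^{1,s}$ for $1<s<\infty$, and $\mathcal A\mathcal A^\dagger\mathcal A=\mathcal A$. Take $r_j=-\mathcal A^\dagger\mathcal A(\phi v_j)$. The commutator $[\mathcal A,\phi]$ has order at most $l-1$, so $\mathcal A(\phi v_j)=[\mathcal A,\phi]v_j\rightharpoonup0$ in $W^{1-l,s}$. Choosing $s>d$, we get $r_j\to0$ uniformly.

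(ii) Let $\rho_\varepsilon$ be standard mollifiers. In case (Vc) use $v*\rho_\varepsilon$. In case (Va) use $((v1_\Omega)*\rho_\varepsilon)/(1_\Omega*\rho_\varepsilon)$.

In case (Vb), the Lipschitz boundary allows us to choose a finite smooth partition of unity $(\phi_i)$ near $X$, and off-centre mollifiers $\rho^i_\varepsilon$, such that on $X\cap\operatorname{supp}\phi_i$ the convolution $u*\rho^i_\varepsilon$ involves only points of $\Omega$. Since $u\in C^{k-1}(X)$ and the derivatives of $\sum\phi_i$ vanish,

$$D^k\sum_i\phi_i\,(u*\rho^i_\varepsilon)-\sum_i\phi_i\,(v*\rho^i_\varepsilon)\to0\quad\text{uniformly on }X.$$

In all cases we obtain elements of $V_0$ which converge a.e. to $v$ and which, up to a uniformly small error, are averages of $v$ on shrinking neighbourhoods. This gives the last property. Multiplying by constants tending to $1$, we get $\|v_j\|\le\|v\|$. □

**Definition 2.2** *For a finite positive Borel measure $\mu$ on $X$, let $\mathcal T_\mu$ be the set of $\theta\in L^1_\mu(X;\mathbb R^m)$ such that $\int\theta\cdot v_j\,d\mu\to0$ whenever $v_j\in V_0$ and $v_j\rightharpoonup^*0$ in $L^\infty(\Omega)$.*

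**Proposition 2.3**

(a) *There is a measurable family of subspaces $T_\mu(x)\subset\mathbb R^m$ such that $\mathcal T_\mu=\{\theta\in L^1_\mu:\theta(x)\in T_\mu(x)\ \mu\text{-a.e.}\}$. We denote by $P(x)$ the orthogonal projection on $T_\mu(x)$.*

(b) *There is a unique sequentially weakly\* continuous linear map $v\mapsto v_\mu$ from $V$ to $L^\infty_\mu$ such that $v_\mu=Pv$ for $v\in V_0$. Moreover $v_\mu\in T_\mu$ and $|v_\mu|\le\|v\|$ $\mu$-a.e.*

(c) *Let $\theta\in L^1_\mu$ and $p\in L^1$ satisfy $\int\theta\cdot v\,d\mu=\int p\cdot v\,dx$ for all $v\in V_0$. Then $\theta\in\mathcal T_\mu$, and $\int\theta\cdot v_\mu\,d\mu=\int p\cdot v\,dx$ for all $v\in V$. In particular, if $\mu\ge\mathcal L$, then $v_\mu=v$ $\mathcal L$-a.e.*

(d) *Let $K(x)$, $x\in X$, be nonempty compact convex sets whose support functions are continuous in $x$. If $v\in V$ and $v\in K$ $\mathcal L$-a.e., then $v_\mu\in PK$ $\mu$-a.e.*

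**Proof.** The subspace $\mathcal T_\mu$ is closed, because weakly* convergent sequences are bounded. By Lemma 2.1(i) it is stable under multiplication by smooth functions. By dominated convergence it is then stable under multiplication by bounded Borel functions.

Let $(\theta_i)$ be dense in $\mathcal T_\mu$ and put $T_\mu(x)=\operatorname{span}\{\theta_i(x)\}$. Every element of $\mathcal T_\mu$ is a section of $T_\mu$. Conversely, on each set of a suitable countable partition of $X$, an integrable section is a finite combination of the $\theta_i$ with bounded coefficients. This proves (a).

Let $v_j\in V_0$ and $v_j\rightharpoonup^*v$. Since $P\theta\in\mathcal T_\mu$ for all $\theta\in L^1_\mu$, the sequence $Pv_j$ is weakly* Cauchy in $L^\infty_\mu$, and its limit $v_\mu$ depends only on $v$. Lemma 2.1(ii) shows that this defines $v_\mu$ for every $v\in V$, and gives uniqueness and the bound.

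To prove continuity, let $v^j\rightharpoonup^*v$ in $V$ and fix $\theta\in L^1_\mu$. Choose $w^j\in V_0$ with $\|w^j\|\le\|v^j\|$, $\varrho(w^j,v^j)\le1/j$ and $|\int\theta\cdot(Pw^j-v^j_\mu)\,d\mu|\le1/j$. Then $w^j\rightharpoonup^*v$, so $\int\theta\cdot v^j_\mu\,d\mu\to\int\theta\cdot v_\mu\,d\mu$. This proves (b).

Statement (c) follows from the definitions; for its last assertion take $\theta=p\,d\mathcal L/d\mu$ with $p$ arbitrary. For (d), let $z$ be a weak* cluster point in $L^\infty_\mu$ of the sequence in Lemma 2.1(ii). Testing with countably many $q$ gives $z\in K$ $\mu$-a.e., and $v_\mu=Pz$. □

We turn to duality. A *normal supremand* is a Borel function $f:\Omega\times\mathbb R^m\to[0,+\infty]$ which is lower semicontinuous (l.s.c.) in the second variable. It is *level convex* if the sets $\{f(x,\cdot)\le\lambda\}$ are convex. Nonnegativity is only a normalization, since one can replace $f$ by $e^f$. Following [20] and [9], and with $\sup\emptyset=-\infty$, we set

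$$f^{c}(x,q,\lambda)=\sup\{q\cdot\xi:f(x,\xi)<\lambda\},\qquad f^{\bar c}(x,q,\lambda)=\sup\{q\cdot\xi:f(x,\xi)\le\lambda\},$$

$$g^\gamma(x,\xi)=\sup\{\lambda:\ g(x,q,\lambda)<q\cdot\xi\text{ for some }q\in\mathbb R^m\}.$$

Suppose that $f$ is coercive uniformly in $x$, and that $\mathcal K=\{v\in L^\infty:f(x,v)\le\lambda\text{ a.e.}\}$ is not empty. Theorem 3.4 of [9] states that

$$\sup_{v\in\mathcal K}\int\sigma\cdot v\,dx=\int f^{\bar c}(x,\sigma(x),\lambda)\,dx\qquad\text{for all }\sigma\in L^1.\tag{2.1}$$

On $V$ this identity requires a multiplier.

**Lemma 2.4** *Let $f$ be a uniformly coercive, level convex normal supremand, and let $R$ be such that $f(x,\xi)\le\lambda$ implies $|\xi|\le R$. Suppose that $z\in V$ and $\delta>0$ satisfy $f(x,z(x)+\xi)\le\lambda$ for a.e. $x$ and all $|\xi|\le\delta$. Then for every $p\in L^1$ and $\varepsilon\in(0,1]$ there is $\sigma\in p+V^\perp$ such that*

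$$\int f^{\bar c}(x,\sigma,\lambda)\,dx\le\max_{v\in\mathcal K\cap V}\int p\cdot v\,dx+\varepsilon,\qquad\delta\|\sigma\|_{L^1}\le2R\|p\|_{L^1}+1.$$

**Proof.** The infimum of $\int\sigma\cdot v$ over $\sigma\in p+V^\perp$ equals $\int p\cdot v$ if $v\in V$, and $-\infty$ otherwise. The pairing is bilinear and separately continuous, and $\mathcal K$ is convex and weakly* compact. By the minimax theorem [19], the maximum over $\mathcal K$ and this infimum can be exchanged. Then (2.1) gives the first inequality.

The second follows from the first, because $f^{\bar c}(x,\sigma,\lambda)\ge\sigma\cdot z+\delta|\sigma|$ and $\int\sigma\cdot z=\int p\cdot z$. □

The multipliers are only bounded in $L^1$, so they may concentrate. We can nevertheless pass to the limit in their products with admissible fields.

**Lemma 2.5** *Let $\sigma_n\in p+V^\perp$ be bounded in $L^1$, and suppose that $\sigma_n\mathcal L\rightharpoonup^*\theta\mu$ as measures on $X$. Then*

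$$\int\theta\cdot v_\mu\,d\mu=\int p\cdot v\,dx\qquad\text{for all }v\in V.\tag{2.2}$$

*Moreover, if $v_n\rightharpoonup^*v$ in $V$, then $(\sigma_n\cdot v_n)\mathcal L\rightharpoonup^*(\theta\cdot v_\mu)\mu$.*

**Proof.** For $w\in V_0$ we have $\int\theta\cdot w\,d\mu=\lim\int\sigma_n\cdot w=\int p\cdot w$. Proposition 2.3(c) gives $\theta\in\mathcal T_\mu$ and (2.2).

Fix a smooth $\phi$, and take $w_j\in V_0$ with $w_j\rightharpoonup^*v$. Then $\lim_j\lim_n\int\phi\,\sigma_n\cdot w_j=\int\phi\,\theta\cdot v_\mu\,d\mu$. Hence, if $j(n)\to\infty$ slowly enough,

$$\int\phi\,\sigma_n\cdot w_{j(n)}\,dx\to\int\phi\,\theta\cdot v_\mu\,d\mu.$$

Apply Lemma 2.1(i) to $z_n=v_n-w_{j(n)}$. We obtain

$$\int\phi\,\sigma_n\cdot z_n\,dx=\int p\cdot(\phi z_n+r_n)\,dx-\int\sigma_n\cdot r_n\,dx\to0.$$

Adding the two limits completes the proof. □

## 3 Representation results

Let $F_n$ be defined on $V$ by (1.1). We always assume the equi-coercivity condition of [9].

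**(Hcn)** The $f_n$ are normal supremands and $f_n(x,\xi)\ge\alpha(|\xi|)$, where $\alpha:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded.

Under (Hcn), weak* Γ-convergence has the usual sequential characterization and coincides with Γ-convergence for $\varrho$. A subsequence always converges, and its limit $F$ satisfies $\min F=\lim\inf_V F_n$, that is, the infima converge (see [11]). In the constrained cases we use two more hypotheses.

**(Hlc)** Each $f_n$ is level convex.

**(Hi)** For every $\lambda>\min F$ there are $\delta>0$ and $z_n\in V$ such that, for large $n$, $f_n(x,z_n(x)+\xi)\le\lambda$ for a.e. $x$ and all $|\xi|\le\delta$.

Condition (Hi) holds if the $f_n(x,\cdot)$ have, on each bounded set, a modulus of continuity independent of $x$ and $n$: take for $z_n$ a recovery sequence of a minimizer of $F$.

Given a finite measure $\mu\ge\mathcal L$ on $X$, put $B(x,r)=\{y\in X:|y-x|<r\}$ and

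$$F_n^c(\theta,\lambda)=\sup\Big\{\int\theta\cdot v_\mu\,d\mu:\ v\in V,\ F_n(v)<\lambda\Big\},\qquad\theta\in L^1_\mu,$$

$$g(x,q,\lambda)=\limsup_{j\to\infty}\ \liminf_{n\to\infty}\ \frac{F_n^c(q1_{B(x,1/j)},\lambda)}{\mu(B(x,1/j))}.\tag{3.1}$$

**Theorem 3.1** *Let $V$ be as in* (Va), (Vb) *or* (Vc). *Assume* (Hcn), *and suppose that $F_n$ Γ-converges to $F\not\equiv+\infty$. In cases* (Vb) *and* (Vc) *assume also* (Hlc) *and* (Hi). *Then there is a finite measure $\mu\ge\mathcal L$ on $X$ such that, with $g$ given by (3.1),*

$$F(v)=\mu\text{-}\operatorname*{ess\,sup}_{x\in X}\,g^\gamma(x,v_\mu(x))\qquad\text{for all }v\in V.\tag{3.2}$$

*The function $g^\gamma$ is Borel, and it is l.s.c. and level convex in the second variable. In case* (Va) *one can take $\mu=\mathcal L$.*

**Proof.** Let $\lambda_0=\min F$, $\Lambda=\mathbb Q\cap(\lambda_0,\infty)$ and $C_\lambda=\{F\le\lambda\}$. The sets $C_\lambda$ are weakly* compact and convex. In cases (Vb) and (Vc), convexity follows from (Hlc). In case (Va), it follows by alternating two recovery sequences on rapidly oscillating sets (see [17]).

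*Step 1: the measure.* Let $\mathcal P$ be a countable dense subset of $L^1$, and fix $p\in\mathcal P$ and $\lambda\in\Lambda$. For large $n$ there are $\sigma_n\in p+V^\perp$, bounded in $L^1$, such that

$$\int f_n^{\bar c}(x,\sigma_n,\lambda)\,dx\le\sup\Big\{\int p\cdot v:\ v\in V,\ F_n(v)\le\lambda\Big\}+\frac1n.$$

This is Lemma 2.4. In case (Va) it is (2.1), with $\sigma_n=p$.

By (Hcn), $|f_n^{\bar c}(x,\sigma_n,\lambda)|\le R_\lambda|\sigma_n|$ for some constant $R_\lambda$. Hence, along a subsequence depending on $(p,\lambda)$, the measures $\sigma_n\mathcal L$ and $f_n^{\bar c}(\cdot,\sigma_n,\lambda)\mathcal L$ converge weakly* on $X$. There are countably many such limits, so we can choose a finite $\mu\ge\mathcal L$ with respect to which all of them are absolutely continuous. In case (Va), $\mu=\mathcal L$ has this property.

Write the two limits as $\theta^{p,\lambda}\mu$ and $b^{p,\lambda}\mu$. A sequence with $F_n(v_n)\le\lambda$ is bounded, and its cluster points lie in $C_\lambda$. Since $X$ is compact, it follows that

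$$\int b^{p,\lambda}\,d\mu\le\max_{w\in C_\lambda}\int p\cdot w\,dx.\tag{3.3}$$

If $F(w)<\lambda$, a recovery sequence $w_n$ satisfies $\sigma_n\cdot w_n\le f_n^{\bar c}(\cdot,\sigma_n,\lambda)$ a.e. for large $n$. By Lemma 2.5,

$$\theta^{p,\lambda}\cdot w_\mu\le b^{p,\lambda}\quad\mu\text{-a.e., whenever }F(w)<\lambda.\tag{3.4}$$

*Step 2: the sublevel sets.* For $\lambda\in\Lambda$, let $D_\lambda$ be a countable dense subset of $C_\lambda$, and put

$$K_\lambda(x)=\overline{\operatorname{co}}\{w_\mu(x):w\in D_\lambda\}.$$

We claim that, for $v\in V$,

$$v\in C_\lambda\iff v_\mu(x)\in K_\lambda(x)\ \text{ for }\mu\text{-a.e. }x.\tag{3.5}$$

The implication from left to right follows from the continuity of the trace. For the converse, let $\lambda'\in\Lambda$, $\lambda'>\lambda$, and $p\in\mathcal P$. By (3.4), for $\mu$-a.e. $x$ the set $K_\lambda(x)$ is contained in $\{\xi:\theta^{p,\lambda'}(x)\cdot\xi\le b^{p,\lambda'}(x)\}$. Thus (2.2) and (3.3) give

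$$\int p\cdot v\,dx=\int\theta^{p,\lambda'}\cdot v_\mu\,d\mu\le\int b^{p,\lambda'}d\mu\le\max_{w\in C_{\lambda'}}\int p\cdot w\,dx.$$

By density, the first term is at most the last for all $p\in L^1$. So $v\in C_{\lambda'}$ by the Hahn–Banach theorem. Letting $\lambda'\downarrow\lambda$ proves (3.5).

*Step 3: the supremand.* The function $g$ is nondecreasing in $\lambda$, and equals $-\infty$ for $\lambda<\lambda_0$. For $\lambda>\lambda_0$ it is finite and $R_\lambda$-Lipschitz in $q$. It is Borel in $x$, since the supremum defining $F_n^c$ can be restricted to a countable dense set. Thus $g^\gamma\ge\lambda_0$, and $g^\gamma$ can be computed with rational $q$ and rational $\lambda\neq\lambda_0$. Hence it is Borel. Its sublevel sets in $\xi$ are closed and convex by definition.

Let $h_\lambda(x,\cdot)$ be the support function of $K_\lambda(x)$. Take $\lambda'<\lambda$ in $\Lambda$, $w\in D_{\lambda'}$, and a ball $B$. Then

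$$\int_Bq\cdot w_\mu\,d\mu\le\liminf_nF_n^c(q1_B,\lambda)\le\max_{v\in C_\lambda}\int_Bq\cdot v_\mu\,d\mu\le\int_Bh_\lambda(y,q)\,d\mu(y).$$

The first inequality uses a recovery sequence for $w$. The second uses compactness and the liminf inequality, and the third uses (3.5). By the Besicovitch differentiation theorem and the Lipschitz continuity in $q$, for $\mu$-a.e. $x$ we get

$$h_{\lambda'}(x,q)\le g(x,q,\lambda)\le h_\lambda(x,q)\qquad\text{for all }q\text{ and all }\lambda'<\lambda\text{ in }\Lambda.$$

So $\xi\in K_{\lambda'}(x)$ implies $g^\gamma(x,\xi)\le\lambda'$, and $g^\gamma(x,\xi)<\lambda$ implies $\xi\in K_\lambda(x)$. In other words,

$$g^\gamma(x,\xi)=\inf\{\lambda\in\Lambda:\xi\in K_\lambda(x)\}.\tag{3.6}$$

Together with (3.5), this gives (3.2). □

**Remark 3.2** In case (Va), Corollary 3.5 of [9] gives $F_n^c(q1_B,\lambda)=\int_Bf_n^c(y,q,\lambda)\,d\mathcal L(y)$ for $\lambda>\lambda_0$ and large $n$. If $f_n^c(\cdot,q,\lambda)$ converges weakly*, as assumed in [9], then $g(\cdot,q,\lambda)$ is its limit. Thus Theorem 3.1 contains Theorem 3.12 of [9].

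We now prove a converse. For $0<\beta\le L$, let $\mathcal S(\beta,L)$ be the class of real valued Borel supremands such that

$$f(x,\xi)\ge\beta|\xi|,\qquad|f(x,\xi)-f(x,\xi')|\le L|\xi-\xi'|.\tag{3.7}$$

If $f_n\in\mathcal S(\beta,L)$ and $F\not\equiv+\infty$ is the Γ-limit, then $F$ is finite and

$$F(v)\ge\beta\|v\|,\qquad|F(v)-F(w)|\le L\|v-w\|.\tag{3.8}$$

The second inequality is obtained by translating recovery sequences.

**Theorem 3.3** *Let $V$ be as in* (Va), (Vb) *or* (Vc), *and let $F:V\to[0,+\infty)$. The following are equivalent.*

(i) *$F$ is the Γ-limit of a sequence (1.1) with level convex $f_n\in\mathcal S(\beta,L)$.*

(ii) *$F(v)=\mu\text{-}\operatorname{ess\,sup}_Xf(x,v_\mu(x))$ for a finite measure $\mu\ge\mathcal L$ and a Borel function $f$ such that, for $\mu$-a.e. $x$, the restriction of $f(x,\cdot)$ to $T_\mu(x)$ is finite, level convex and satisfies (3.7).*

*In* (i) *the $f_n$ can be taken continuous on $X\times\mathbb R^m$.*

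**Proof.** Assume (i). Theorem 3.1 applies, and we take $f=g^\gamma$. By (3.8), $K_\lambda(x)$ is a nonempty subset of $T_\mu(x)\cap\{|\xi|\le\lambda/\beta\}$. So (3.6) gives $f\ge\beta|\xi|$.

If $\xi\in\mathbb Q^m$ and $\lambda'\ge\lambda+L|\xi|$, with $\lambda,\lambda'\in\Lambda$, then $D_\lambda+\xi\subset C_{\lambda'}$. Therefore $K_\lambda(x)+P(x)\xi\subset K_{\lambda'}(x)$ for $\mu$-a.e. $x$, and

$$f(x,\zeta+P(x)\xi)\le f(x,\zeta)+L|\xi|\qquad\text{for all }\zeta.$$

By lower semicontinuity this extends to all $\xi$, and (ii) follows.

Assume (ii). Then $F(v)\ge\beta\|v\|$ by Proposition 2.3(c). Choose $v^i\in V$ such that the pairs $(v^i,F(v^i))$ are dense in the graph of $F$, for the product of $\varrho$ and the usual metric. By Lemma 2.1(ii) and Mazur's lemma in $L^2_\mu$, there are $v^i_n\in V_0$, $i\le n$, and Borel sets $Z_n$ with $\mu(Z_n)\le2^{-n}$, such that

$$\|v^i_n\|\le\|v^i\|,\qquad\varrho(v^i_n,v^i)\le\tfrac1n,\qquad|Pv^i_n-v^i_\mu|\le\tfrac1n\ \text{ on }X\setminus Z_n.$$

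Define

$$\psi_n(x,\xi)=\min_{i\le n}\big(F(v^i)+L|\xi-v^i_n(x)|\big),\qquad f_n(x,\xi)=\inf\big\{\lambda:\xi\in\operatorname{co}\{\psi_n(x,\cdot)\le\lambda\}\big\}.$$

The function $\psi_n$ satisfies (3.7), and it is continuous in $x$ uniformly in $\xi$. Its level convex envelope $f_n$ inherits these properties. Since $F_n(v^i_n)\le F(v^i)$, the density of the pairs gives the limsup inequality.

For the liminf inequality, let $w_n\rightharpoonup^*w$ with $F_n(w_n)<\lambda$ along a subsequence. Then $w_n\in K^n$ a.e., where $K^n(x)=\operatorname{co}\{\psi_n(x,\cdot)\le\lambda\}$. This set is the convex hull of finitely many balls with fixed radii and continuous centres. By Proposition 2.3(d), $(w_n)_\mu\in PK^n$ $\mu$-a.e.

For $\mu$-a.e. $x\notin Z_n$ we have $f(x,P(x)\xi)\le\psi_n(x,\xi)+L/n$ for all $\xi$. By level convexity, $f(x,(w_n)_\mu)\le\lambda+L/n$ $\mu$-a.e. outside $Z_n$. Passing to the weak* limit, we get $f(x,w_\mu)\le\lambda+L/j$ $\mu$-a.e. outside $\bigcup_{n\ge j}Z_n$. Letting $j\to\infty$ gives $F(w)\le\lambda$. □

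## 4 Closure results

In this section $V$ is as in (Vb) with $k=1$, and $d,N\ge2$. We write $F(u)$ for $F(Du)$, so maps which differ by a constant are identified. On the compact sets $B_n=\{u:\|Du\|\le n\}$, weak* convergence is uniform convergence up to constants. We call $F$ *coercive* if $F(u)\ge\alpha(\|Du\|)$ for some $\alpha$ as in (Hcn).

**Theorem 4.1** *Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz open set, let $d,N\ge2$, and let $F$ be a functional of $Du$, $u\in W^{1,\infty}(\Omega;\mathbb R^N)$, with values in $[0,+\infty]$.*

(a) *$F$ is the Γ-limit of a sequence $\operatorname{ess\,sup}_\Omega f_n(x,Du)$ satisfying* (Hcn) *if and only if it is weakly\* l.s.c. and coercive.*

(b) *$F$ is the Γ-limit of such a sequence satisfying* (Hcn) *and* (Hlc) *if and only if it is weakly\* l.s.c., coercive and level convex.*

*In both cases the $f_n$ can be taken real valued.*

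**Theorem 4.2** *Let $\Omega,d,N$ be as in Theorem 4.1, and let $0<\beta\le L$. There is $\beta'\in(0,\beta]$, depending only on $\beta$, $L$ and $d$, with the following property. Every real valued, weakly\* l.s.c. functional of $Du$ satisfying (3.8) is the Γ-limit of a sequence $\operatorname{ess\,sup}_\Omega f_n(x,Du)$ with $f_n\in\mathcal S(\beta',4\sqrt d\,L)$.*

**Remark 4.3** Both proofs end with the following criterion. Assume (Hcn), and let $H_n$ be functionals, weakly* continuous on bounded sets, which increase pointwise to $F$. Suppose that for each $u\in B_n$ there is $\tilde u$ such that

$$F_n(u)\ge H_n(u)-\tfrac9n,\qquad\|\tilde u-u\|\le\tfrac2n,\qquad F_n(\tilde u)\le F(u)+\tfrac1n.\tag{4.1}$$

Then $F_n$ Γ-converges to $F$. Indeed, if $u_n$ converges weakly* to $u$, the first inequality gives $\liminf F_n(u_n)\ge H_j(u)$ for every $j$. The other two provide recovery sequences.

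Apart from a coercive term, our supremands are supported in thin tubes, along which small oscillations of $u$ carry information.

An *arc* is the image of a smooth unit speed embedding $\omega:[0,T]\to\Omega$. Since $d\ge2$, removing finitely many disjoint arcs from a connected open set leaves it connected. It follows that finitely many disjoint closed segments in a connected open set lie in the relative interior of one arc contained in that set: join them one after another and smooth the corners.

Given an arc, choose a smooth orthonormal normal frame $\nu_1,\dots,\nu_{d-1}$ and put

$$\Psi(t,y)=\omega(t)+\sum_iy_i\nu_i(t).$$

For small $\eta$, $\Psi$ is a diffeomorphism of $[0,T]\times[-\eta,\eta]^{d-1}$ onto a set $U\subset\Omega$, the *tube of width $\eta$*. We use $(t,y)$ as coordinates on $U$, and write $\partial_tu=Du\,\partial_t\Psi$ and $\partial_1u=Du\,\nu_1$. Note that

$$\partial_t\Psi=\omega'+O(\eta),\qquad\nabla t=\omega'+O(\eta),\qquad\nabla y_1=\nu_1+O(\eta).$$

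For a large frequency $\kappa$, define two vectors of $\mathbb R^N$ by

$$a(t)=(\cos\kappa t,\sin\kappa t,0,\dots,0),\qquad a^\perp(t)=a'(t)/\kappa.$$

The width $\eta$ is always chosen after $\kappa$. We need three lemmas.

**Lemma 4.4** *Put $C_d=5\sqrt d$. For any finite family of disjoint arcs there is $r>0$ such that, for $\eta,\delta\le r$, the tubes of width $\eta$ are disjoint and the following holds. Let $\|Du\|\le M$, and let $w$ be Lipschitz on each tube, with $|Dw|\le M$ and $|w-u|\le\delta M$. Then $w$ extends to a map $\tilde u$ on $\Omega$ with $\|\tilde u-u\|\le\delta M$ and $\|D\tilde u\|\le C_dM$.*

**Proof.** If $r$ is small, two points $x,x'$ of the tubes with $|x-x'|\le r$ lie in the same tube. They are joined in it by the image under $\Psi$ of a segment, and this path has length at most $2|x-x'|$. For more distant points we use $|w-u|\le rM$. Thus $w-u$ is $4M$-Lipschitz on the union of the tubes. Extend it by Kirszbraun's theorem, project the extension on the ball of radius $\delta M$, and add $u$. □

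A *line functional* on an arc is a functional of the form

$$\ell(u)=\int_0^Tq\cdot(u\circ\omega)'\,dt=-\int_0^Tq'\cdot(u\circ\omega)\,dt,\qquad q\in C_c^\infty((0,T);\mathbb R^N).$$

In the next lemma, pointwise linear constraints force one component of the gradient, at the end of the tube, to be nearly proportional to $\ell(u)$.

**Lemma 4.5** *Let $\ell$ be a line functional, let $\phi:\mathbb R\to[0,n]$ be Lipschitz, and let $\varepsilon>0$. For all small $\eta$ there is a normal supremand $\psi:U\times\mathbb R^{N\times d}\to[0,n]$, level convex if $\phi$ is, such that for every $u\in B_n$:*

(i) *$\operatorname{ess\,sup}_U\psi(x,Du)\ge\phi(\ell(u))-\varepsilon$;*

(ii) *there is a Lipschitz map $w$ on $U$ with $|w-u|\le\varepsilon\|Du\|$, $|Dw|\le3\|Du\|$ and $\psi(x,Dw)\le\phi(\ell(u))+\varepsilon$.*

**Proof.** Choose $t_0>0$ with $\operatorname{supp}q\subset(t_0,T-t_0)$, and put $\tau=(1+2\|q\|_{L^1})^{-1}$. At the point $x=\Psi(t,y)$, consider the following linear conditions on a matrix $\xi$:

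$$a^\perp\cdot\xi\nu_1=0,\qquad(a-\tau y_1q)\cdot\xi\,\partial_t\Psi=0,\qquad a\cdot\xi\nu_1=0\ \text{ if }t<t_0.\tag{4.2}$$

Put $\psi=n$ if (4.2) fails. If it holds, put $\psi=\phi(a\cdot\xi\nu_1/\tau)$ for $t>T-t_0$, and $\psi=0$ otherwise. This is a normal supremand, and it is level convex if $\phi$ is.

(i) We may suppose that the essential supremum is less than $n$, so that $Du$ satisfies (4.2) a.e. The function $z=a\cdot\partial_1u$ vanishes for $t<t_0$. In the sense of distributions,

$$\partial_tz=a'\cdot\partial_1u+\partial_1(a\cdot\partial_tu)=\tau\,\partial_1(y_1\,q\cdot\partial_tu).$$

Integrating in $t$, we find that for $t>T-t_0$

$$z=\tau\,\partial_1\big(y_1\ell_y(u)\big),\qquad\text{where }\ \ell_y(u)=-\int_0^Tq'(t)\cdot u(\Psi(t,y))\,dt.$$

The function $y\mapsto\ell_y(u)$ is Lipschitz, uniformly for $u\in B_n$, and it equals $\ell(u)$ at $y=0$. Hence $z/\tau=\ell(u)+O(\eta)$ a.e. for $t>T-t_0$. This proves (i).

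(ii) Let $M=\|Du\|$ and $\delta>0$. Mollifying $u\circ\omega$, we find a smooth curve $h$ with $|h-u\circ\omega|\le\delta M$, $|h'|\le M$ and $|h''|\le C_\delta M$. Define $h_\kappa$ by

$$h_\kappa(0)=h(0),\qquad h_\kappa'=(I-a\otimes a+a^\perp\otimes a^\perp)h'.$$

Then $a\cdot h_\kappa'=0$ and $|h_\kappa'|\le2M$. The matrix $a^\perp\otimes a^\perp-a\otimes a$ has a primitive of size $O(1/\kappa)$. Integrating by parts, we can therefore fix $\kappa$, independently of $u$, so that $|h_\kappa-u\circ\omega|\le2\delta M$.

For small $|y_1|$, let $s(t,y_1)$ solve the linear equation

$$(1-\tau y_1\,q\cdot a)\,\partial_ts=q\cdot h_\kappa'+\tau y_1(q\cdot a')\,s,\qquad s(0,y_1)=0,$$

and put

$$w=h_\kappa(t)+\tau y_1s(t,y_1)\,a(t).$$

The vector $\partial_1w=\tau(s+y_1\partial_1s)a$ is parallel to $a$, and it vanishes for $t<t_0$. Moreover $a\cdot\partial_tw=\tau y_1\partial_ts$, and the equation says exactly that $\partial_ts=q\cdot\partial_tw$. Thus $Dw$ satisfies (4.2).

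The function $s$ and its first derivatives are bounded by $CM$, with $C$ independent of $u$ and $\eta$. Also $s(t,0)=\int_0^tq\cdot h_\kappa'$, so $\tau|s(t,0)|\le M$. Hence

$$|Dw|\le(\sqrt5+O(\eta))M,\qquad|w-u|\le(2\delta+O(\eta))M.$$

For $t>T-t_0$ we have $s(t,0)=-\int_0^T q'\cdot h_\kappa$, and therefore

$$|a\cdot\partial_1w/\tau-\ell(u)|\le(2\delta\|q'\|_{L^1}+O(\eta))M.$$

Choosing first $\delta$ and then $\eta$ small proves (ii). □

The constraints (4.2) have empty interior, so Lipschitz supremands need a different construction. A *test* is a functional

$$\ell(u)=b\cdot\frac{u(x')-u(x)}{|x'-x|},$$

where $b\in\mathbb R^N$ is a unit vector and $[x,x']\subset\Omega$ is a nondegenerate segment. We have $|\ell(u)|\le\|Du\|$ and $\inf_\ell\ell(u)\le-\|Du\|/\sqrt d$.

**Lemma 4.6** *Let $0<\beta\le L$. There is $C_1=C_1(\beta,L)\ge1/\beta$ with the following property. Let $\ell_1,\dots,\ell_J$ be tests whose segments are disjoint and lie in the relative interior of an arc. Let $G=\min_i(c_i+L\ell_i)$, with $c_i\in\mathbb R$, and let $\lambda,\varepsilon>0$. For all small $\eta$ there is a Borel function $\psi:U\times\mathbb R^{N\times d}\to[0,\lambda]$, $4L$-Lipschitz in $\xi$, such that:*

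(i) *for every $u$,*

$$\max\Big\{\operatorname*{ess\,sup}_U\psi(x,Du),\ \tfrac34\lambda\Big\}\ge\min\{\lambda,G(u)\}-\varepsilon;$$

(ii) *if $u$ is affine on each of the segments and $\lambda'\ge\max\{G(u),\beta\|Du\|\}$, there is a Lipschitz map $w$ on $U$ with $|w-u|\le\varepsilon\lambda'$, $|Dw|\le C_1\lambda'$ and $\psi(x,Dw)\le\lambda'+\varepsilon$ a.e.*

**Proof.** The segments are the sets $\omega(I_i)$, for disjoint compact intervals $I_i\subset(0,T)$. For suitable unit vectors $b_i$, $\ell_i(u)$ is the mean of $b_i\cdot(u\circ\omega)'$ on $I_i$.

Choose disjoint open intervals $I_i'$ with $I_i\subset I_i'\Subset(0,T)$. Let $s_i$ be smooth and nondecreasing, equal to $1$ on the left of $I_i'$, to $2$ on $I_i$, and to $3$ on the right of $I_i'$. Put $s_0=0$ and

$$R=\lambda/\beta,\qquad A=C_0R,\qquad E(t)=a^\perp\otimes\omega'+a\otimes\nu_1,$$

where $C_0$ is an absolute constant fixed below. For $i\ge1$, writing $\zeta_i=\xi-As_i(t)E(t)$, define

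$$\psi_i(x,\xi)=\begin{cases}\max\{\beta|\zeta_i|,\ c_i+L\,b_i\cdot\zeta_i\,\omega'(t)\}&\text{if }t\in I_i,\\ \beta|\zeta_i|&\text{otherwise.}\end{cases}$$

Put $\psi_0=(4L|\xi|-\lambda)^+$ if $G(0)\le\lambda/4$, and $\psi_0=\lambda$ otherwise. Finally, let

$$\psi=\min\{\lambda,\psi_0,\dots,\psi_J\}.$$

*Proof of* (i). We may suppose that $\lambda_1:=\operatorname{ess\,sup}_U\psi(x,Du)<\lambda$. For a.e. $x$, let $i(x)$ be the first index with $\psi_{i(x)}(x,Du)\le\lambda_1$, and put $s(x)=s_{i(x)}(t)$. Then

$$|Du-AsE|\le R\quad\text{a.e. in }U.\tag{4.3}$$

In particular $|Du|\le R+5A$ on $U$, so the errors below are uniform in $u$.

By Fubini's theorem, we can fix $y_2,\dots,y_{d-1}$ so that these relations and the chain rule hold a.e. on the rectangle $[0,T]\times[-\eta,\eta]$ of the variables $(t,y_1)$. Let $Q$ be a square in this rectangle with sides parallel to the axes. Denote by $t_Q$ the abscissa of its centre, and by $s_Q$ the mean of $s$ on $Q$. Consider the planar map

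$$Y=\big(a(t_Q)\cdot u,\ -a^\perp(t_Q)\cdot u\big).$$

If $\eta$ and $\kappa\eta$ are small, (4.3) gives

$$\Big|DY-As\begin{pmatrix}0&1\\-1&0\end{pmatrix}\Big|\le2R\quad\text{a.e. in }Q.$$

So the symmetric part of $DY$ is bounded by $2R$. By Korn's inequality on squares, $DY$ differs from a constant skew matrix by at most $CR$ in quadratic mean, with $C$ absolute. Hence the variance of $s$ on $Q$ is at most $C'/C_0^2$, with $C'$ absolute. We fix $C_0$ so that this is at most $1/64$. Then $|s-s_Q|\le1/8$ somewhere in $Q$. For small $\eta$, it follows that

$$\min_{0\le i\le J}|s_Q-s_i(t_Q)|\le\tfrac14\qquad\text{for every }Q.\tag{4.4}$$

For $t\in[\eta,T-\eta]$, let $\bar s(t)$ be the value of $s_Q$ for the square of side $2\eta$ with $t_Q=t$. This function is continuous.

The squares with $t_Q\in I_i$ form a connected family. On it, $s_Q$ is continuous and, by (4.4), within $1/4$ of an integer. This integer is therefore constant. Shrinking the squares to Lebesgue points, we obtain the following fact.

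(∗) On $I_i\times(-\eta,\eta)$, $s$ is a.e. equal to the integer nearest to $\bar s|_{I_i}$.

By (4.4), $\bar s$ avoids $(\frac14,\frac34)$, so there are two cases.

Suppose that $\bar s\le\frac14$ everywhere. By (∗), $i(x)=0$ a.e. over each $I_j$. This forces $G(0)\le\lambda/4$, and $|Du|\le\lambda/(2L)$ there. Hence $|\ell_j(u)|\le\lambda/(2L)+O(\eta)$ for all $j$, and $G(u)\le\frac34\lambda+O(\eta)$.

Suppose instead that $\bar s\ge\frac34$ everywhere. By (4.4), $\bar s(\eta)\le\frac54$ and $\bar s(T-\eta)\ge\frac{11}4$. So $\bar s(t_*)=2$ for some $t_*$. Again by (4.4), there is $i\ge1$ such that $t_*$ belongs to the interval $I^*=\{|s_i-2|\le\frac14\}$, and $I_i\subset I^*\subset I_i'$.

On $I^*$ the other $s_j$ take values in $\{0,1,3\}$, so $\bar s$ takes values in $[0,\frac54]\cup[\frac32,\frac52]\cup[\frac{11}4,3]$. By continuity it stays in $[\frac32,\frac52]$. Now (∗) gives $s=2$, that is $i(x)=i$, a.e. over $I_i$. Therefore

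$$c_i+L\,b_i\cdot(\partial_tu-2Aa^\perp)\le\lambda_1+O(\eta)\quad\text{a.e. on }I_i\times(-\eta,\eta).$$

Taking the mean, we get $G(u)\le c_i+L\ell_i(u)\le\lambda_1+O(\eta+1/\kappa)$. In both cases (i) follows.

*Proof of* (ii). We can take $w=u$ if $\lambda'\ge\lambda$. The same choice works if $G(0)\le\lambda/4$ and $4L\|Du\|\le\lambda$. In the remaining cases, since $G(0)\le G(u)+L\|Du\|$, we have

$$\lambda'<\lambda\le4(1+L/\beta)\lambda'.\tag{4.5}$$

In particular $\|Du\|\le R$. Choose $i$ with $c_i+L\ell_i(u)\le\lambda'$, and put

$$w=u(\omega(t))+As_i(t)\Big(\frac1\kappa+y_1\Big)a(t).$$

Uniformly in $u$, we have $w-u=O(1/\kappa+\eta)$ and

$$Dw-As_iE=(u\circ\omega)'\otimes\omega'+O(1/\kappa+\kappa\eta).$$

On $I_i$ we have $b_i\cdot(u\circ\omega)'=\ell_i(u)$, because $u$ is affine on the segment. Taking $\kappa$ large and then $\eta$ small, we obtain $\psi_i(x,Dw)\le\lambda'+\varepsilon$ and $|Dw|\le2R+5A$. By (4.5), the bounds $|w-u|\le\varepsilon\lambda'$ and $|Dw|\le C_1\lambda'$ follow. □

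**Proof of Theorem 4.1.** Γ-limits are l.s.c., and they inherit the lower bound $\alpha(\|Du\|)$ and level convexity. So the conditions are necessary. To prove sufficiency, let $F$ be l.s.c. with $F(u)\ge\alpha(\|Du\|)$, and put $C_\lambda=\{F\le\lambda\}$.

*Step 1: line functionals.* Let $(p_j)\subset C_c^\infty(\Omega;\mathbb R^{N\times d})$ be dense in $L^1$, with each term repeated infinitely often. We construct line functionals $\ell_j$, on pairwise disjoint arcs, such that

$$\Big|\ell_j(u)-\int p_j\cdot Du\,dx\Big|\le\frac1j\|Du\|.\tag{4.6}$$

The integral equals $-\int\operatorname{div}p_j\cdot u$. Uniformly on $B_1$, it is approximated by finite sums $\sum b_i\cdot u(x_i)$, with $\sum b_i=0$ and with distinct points $x_i\in\Omega$ outside the previous arcs. Choose an arc disjoint from the previous ones such that $x_i=\omega(t_i)$, with $0<t_i<T$. Then take for $-q'$ a fine mollification of $\sum b_i\delta_{t_i}$.

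*Step 2: approximation from below.* Suppose that $F$ is level convex, or that it is finite at only finitely many points. Put

$$\phi_{j,n}(s)=\min\Big\{n,\ \inf_w\big(F(w)+n|s-\ell_j(w)|\big)\Big\},\qquad H_n(u)=\max_{j\le n}\phi_{j,n}(\ell_j(u)).$$

The $\phi_{j,n}$ are Lipschitz, and $H_n\le H_{n+1}\le F$.

Let $\lambda<F(u)$. There is $p\in L^1$ such that $\int p\cdot Du$ does not belong to the compact set $\{\int p\cdot Dw:w\in C_\lambda\}$. If $C_\lambda$ is convex, this is the Hahn–Banach theorem. If $C_\lambda$ is finite, it holds because $L^1$ is not a finite union of hyperplanes. By (4.6), some $\ell_j$ has the same separation property, and then $\phi_{j,n}(\ell_j(u))\ge\lambda$ for large $n$. Thus $H_n\uparrow F$.

If $F$ is level convex, so is $\phi_{j,n}$. Indeed, for $\lambda\le n$,

$$\{\phi_{j,n}<\lambda\}=\bigcup_{t<\lambda}\Big(\ell_j(C_t)+\Big(-\frac{\lambda-t}n,\frac{\lambda-t}n\Big)\Big).$$

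The nonempty sets in this union are intervals, and all of them contain the value of $\ell_j$ at a fixed minimizer of $F$.

*Step 3: the supremands.* Let $F$ be as in Step 2 and fix $n$. Let $r$ be given by Lemma 4.4 for the first $n$ arcs. Apply Lemma 4.5 to $\ell_j$ and $\phi_{j,n}$, $j\le n$, with $\varepsilon=\min\{r,n^{-2}\}$ and a common width $\eta\le r$. Let $\psi$ be equal to the resulting supremands on the tubes, and to $0$ elsewhere. Put

$$f_n(x,\xi)=\max\Big\{\alpha\Big(\frac{|\xi|}{3C_d}\Big),\ \psi(x,\xi)\Big\}.$$

These supremands are real valued and satisfy (Hcn). They are level convex if $F$ is.

For $u\in B_n$, Lemma 4.5(i) gives $F_n(u)\ge H_n(u)-1/n$. Lemmas 4.5(ii) and 4.4 give a map $\tilde u$ with $\|\tilde u-u\|\le1/n$ and $\|D\tilde u\|\le3C_d\|Du\|$, and with

$$F_n(\tilde u)\le\max\{\alpha(\|Du\|),H_n(u)+1/n\}\le F(u)+1/n.$$

By Remark 4.3, $F_n$ Γ-converges to $F$. This proves (b).

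*Step 4: the general case.* Choose $u^i$ such that the pairs $(u^i,F(u^i))$ are dense in the graph of $F$ over $\{F<\infty\}$. Let $F^j$ be equal to $F$ on $\{u^1,\dots,u^j\}$, and to $+\infty$ elsewhere. Then $F^j$ Γ-converges to $F$. By Step 3, each $F^j$ is a Γ-limit of supremal functionals whose supremands are bounded below by the same function $\alpha(|\xi|/(3C_d))$.

On a separable metric space, Γ-convergence is metrizable on the l.s.c. functionals lying above a fixed l.s.c. function with compact sublevel sets. It is also unaffected by passing to l.s.c. envelopes ([11], Theorem 10.22 and Proposition 6.11). A diagonal sequence therefore proves (a). □

**Proof of Theorem 4.2.** Put $L_1=\sqrt d\,L$ and

$$H_n(u)=\inf_w\big(F(w)+n\varrho(Du,Dw)\big)-\frac1n.$$

These functionals are $\varrho$-continuous, $H_n<F$, and $H_n\uparrow F$. We fix $n$ and construct $f_n$.

*Step 1: a finite family of tests.* There are finitely many tests $\ell_i$, with disjoint segments, such that

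$$H_n(z)+L_1\min_i\ell_i(u-z)<F(u)\qquad\text{for all }u,z\in B_n.\tag{4.7}$$

Indeed, $H_n(z)<F(u)+L\|D(u-z)\|$, so one test suffices for a given pair $(u,z)$. By lower semicontinuity it suffices in a neighbourhood of that pair. Compactness gives a finite family.

The difference of the two sides of (4.7) has a positive minimum, so (4.7) survives small displacements of the endpoints. It also survives cutting a segment into pieces, since a test is a convex combination of the tests of its pieces. To make the segments disjoint, we move them so that no two are collinear, cut them at their intersections, and shorten the pieces slightly.

*Step 2: interpolation.* Regard these disjoint segments as arcs with constant frames, and consider their tubes of a small width $h$. Cut the segments into pieces of length at most $h$. From now on, $\ell_1,\dots,\ell_J$ denote the tests of the pieces; (4.7) still holds.

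For $u\in B_n$, interpolate $u$ affinely between consecutive endpoints of the pieces, and extend the result to the tubes independently of $y$. This map has gradient bounded by $\|Du\|$, and it differs from $u$ by at most $(1+\sqrt d)h\|Du\|$. If $h$ is small, Lemma 4.4 extends it to a map $\hat u$ with

$$\|\hat u-u\|\le1/n,\qquad\|D\hat u\|\le C_d\|Du\|.$$

*Step 3: the arcs.* Choose a finite set $Z\subset B_n$ such that, for each $u\in B_n$, some $z\in Z$ satisfies

$$|H_n(u)-H_n(z)|\le\frac1n,\qquad L_1\max_i|\ell_i(u-z)|\le\frac1{2n}.\tag{4.8}$$

For each $z\in Z$ we make a copy $\ell_i^z$ of each $\ell_i$, by shortening its segment slightly and translating it slightly in the direction $\nu_1$, inside the tube of Step 2. Using different translations for different $z$, we make all these segments disjoint. We can also require $L_1|\ell_i^z-\ell_i|\le1/(2n)$ on $B_n$.

By construction, $\hat u$ is affine on the new segments and $\ell_i^z(\hat u)=\ell_i(u)$. Put

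$$G_z(w)=\min_i\big(H_n(z)-L_1\ell_i(z)+L_1\ell_i^z(w)\big).$$

By (4.7), $G_z(\hat u)\le F(u)$ for all $u\in B_n$ and $z\in Z$. If $u$ and $z$ satisfy (4.8), then $G_z(u)\ge H_n(z)-1/n$.

Finally, choose pairwise disjoint arcs, one for each $z$, such that the arc of $z$ contains the segments of the $\ell_i^z$ in its relative interior. This is done successively, each time avoiding the previous arcs and the remaining segments.

*Step 4: the supremands.* Let $r$ be given by Lemma 4.4 for these arcs, and put $C_1=C_1(\beta/C_d,L_1)$. Since $F$ is bounded on $B_n$, we can choose $0<\varepsilon\le\min\{1/n,rC_1\}$ with $\varepsilon\sup_{B_n}F\le1/n$.

For each $z\in Z$ with $H_n(z)>0$, apply Lemma 4.6 with the constants $\beta/C_d$ and $L_1$, with $G=G_z$, $\lambda=H_n(z)$ and a common width $\eta\le r$. Let $\psi$ be equal to the resulting functions on their tubes, and to $0$ elsewhere. Put

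$$\beta'=\frac1{C_dC_1},\qquad f_n(x,\xi)=\max\{\beta'|\xi|,\psi(x,\xi)\}.$$

Then $f_n\in\mathcal S(\beta',4L_1)$.

Let $u\in B_n$. Apply Lemma 4.6(ii) to $\hat u$ with $\lambda'=F(u)$, and then Lemma 4.4 with $M=C_1F(u)$. We get $\tilde u$ with $\|\tilde u-\hat u\|\le1/n$ and $\beta'\|D\tilde u\|\le F(u)$, and with $F_n(\tilde u)\le F(u)+1/n$.

For the lower bound, take $z$ as in (4.8) and put $\lambda=H_n(z)$. If $\lambda>8/n$, Lemma 4.6(i) gives

$$\max\{F_n(u),\tfrac34\lambda\}\ge\lambda-\tfrac2n>\tfrac34\lambda,$$

so $F_n(u)\ge\lambda-2/n$. If $\lambda\le8/n$, then $F_n(u)\ge0\ge\lambda-8/n$. In both cases $F_n(u)\ge H_n(u)-9/n$. Thus (4.1) holds, and Remark 4.3 completes the proof. □

## 5 Counterexamples

**Counterexample 1.** In case (Vb) with $d\ge2$, one cannot always take $\mu=\mathcal L$ in Theorem 3.1. For $k=N=1$ the phenomenon was discovered in [14].

Let $S\subset\Omega$ be a segment parallel to $e_1$, and let $\mu$ be the sum of $\mathcal L$ and the length measure on $S$. For $L\ge1$, put $f(x,\xi)=L|\xi|$ on $S$, and $f(x,\xi)=|\xi|$ elsewhere. By Theorem 3.3, $F(v)=\mu\text{-}\operatorname{ess\,sup}f(x,v_\mu)$ is a Γ-limit of functionals with level convex supremands in $\mathcal S(1,L)$.

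Let $\xi_0=b\otimes e_1^{\otimes k}$, with $|b|=1$. The integral of $\xi_0\cdot D^ku$ on $S$ is an increment of $b\cdot\partial_{x_1}^{k-1}u$. Hence $\xi_01_S\in\mathcal T_\mu$, and $F(\xi_0)=L$.

Given $x^0\in\Omega\setminus S$, cut off the polynomial $b\,(x_1-x_1^0)^k/k!$ in a small ball centred at $x^0$. Its $k$-th gradient $v\in V_0$ vanishes on $S$, equals $\xi_0$ near $x^0$, and satisfies $F(v)\le C(d,k)$. If $F$ were represented by a supremand $\tilde f$ with respect to $\mathcal L$, we would get $\tilde f(x,\xi_0)\le C(d,k)$ a.e. This contradicts $F(\xi_0)=L$ when $L>C(d,k)$.

**Counterexample 2.** In case (Vb) with $k=1$, consider

$$F(u)=\|Du\|+\int_\Omega|Du|\,dx.$$

This functional is convex and weakly* l.s.c., and it satisfies (3.8). Let $u_1,u_2$ be nonzero smooth maps with disjoint compact supports. Then $F(u_1+u_2)>\max\{F(u_1),F(u_2)\}$. No functional of the form (1.2) satisfies this inequality, because at every point $D(u_1+u_2)$ equals $Du_1$ or $Du_2$.

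Nevertheless, for $d,N\ge2$, Theorem 4.1 shows that $F$ is the Γ-limit of a sequence satisfying (Hcn) and (Hlc). By Theorem 4.2, it is also the Γ-limit of a sequence satisfying (Hcn) and (Hi). So neither (Hi) nor (Hlc) can be removed from Theorem 3.1.

The same functional shows that Theorems 4.1 and 4.2 fail if $d=1$ or $N=1$. If $d=1$, we are in case (Va), and Theorem 3.1 applies under (Hcn) alone. If $N=1$, the inequality $F_n(u_1\vee u_2)\le\max\{F_n(u_1),F_n(u_2)\}$ passes to Γ-limits, and $F$ violates it when $u_1,u_2$ as above are nonnegative.

## References

[1] N. Ansini, F. Prinari, *On the lower semicontinuity of supremal functional under differential constraints*, ESAIM Control Optim. Calc. Var., **21** (2015), 1053–1075.

[2] G. Anzellotti, *Pairings between measures and bounded functions and compensated compactness*, Ann. Mat. Pura Appl., **135** (1983), 293–318.

[3] J.-F. Babadjian, F. Prinari, E. Zappale, *Dimensional reduction for supremal functionals*, Discrete Contin. Dyn. Syst., **32** (2012), 1503–1535.

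[4] J. M. Ball, R. D. James, *Incompatible sets of gradients and metastability*, Arch. Ration. Mech. Anal., **218** (2015), 1363–1416.

[5] G. Bouchitté, G. Buttazzo, *Characterization of optimal shapes and masses through Monge–Kantorovich equation*, J. Eur. Math. Soc., **3** (2001), 139–168.

[6] G. Bouchitté, G. Buttazzo, P. Seppecher, *Energies with respect to a measure and applications to low dimensional structures*, Calc. Var., **5** (1997), 37–54.

[7] G. Bouchitté, T. Champion, C. Jimenez, *Completion of the space of measures in the Kantorovich norm*, Riv. Mat. Univ. Parma (2005), 127–139.

[8] A. Briani, A. Garroni, F. Prinari, *Homogenization of $L^\infty$ functionals*, Math. Models Methods Appl. Sci., **14** (2004), 1761–1784.

[9] A. Briani, F. Prinari, *A representation result for Γ-limit of supremal functionals*, J. Nonlinear Convex Anal., **4** (2003), 245–268.

[10] M. Camar-Eddine, P. Seppecher, *Determination of the closure of the set of elasticity functionals*, Arch. Ration. Mech. Anal., **170** (2003), 211–245.

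[11] G. Dal Maso, *An introduction to Γ-convergence*, Birkhäuser, Boston, 1993.

[12] L. D'Elia, M. Eleuteri, E. Zappale, *Homogenization of supremal functionals in the vectorial case (via $L^p$-approximation)*, arXiv:2310.01175.

[13] I. Fonseca, S. Müller, *$\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures*, SIAM J. Math. Anal., **30** (1999), 1355–1390.

[14] A. Garroni, M. Ponsiglione, F. Prinari, *From 1-homogeneous supremal functionals to difference quotients: relaxation and Γ-convergence*, Calc. Var., **27** (2006), 397–420.

[15] M. S. Gelli, F. Prinari, *The role of intrinsic distances in the relaxation of $L^\infty$-functionals*, arXiv:1802.06687.

[16] F. Murat, *Compacité par compensation: condition nécessaire et suffisante de continuité faible sous une hypothèse de rang constant*, Ann. Scuola Norm. Sup. Pisa, **8** (1981), 69–102.

[17] F. Prinari, *Relaxation and Γ-convergence of supremal functionals*, Boll. Unione Mat. Ital. Sez. B (8), **9** (2006), 101–132.

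[18] F. Prinari, E. Zappale, *A relaxation result in the vectorial setting and $L^p$-approximation for $L^\infty$-functionals*, arXiv:1909.11411.

[19] M. Sion, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171–176.

[20] M. Volle, *Duality for the level sum of quasiconvex functions and applications*, ESAIM Control Optim. Calc. Var., **3** (1998), 329–343.

[21] P. Wojtaszczyk, *Banach spaces for analysts*, Cambridge University Press, Cambridge, 1991.
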